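# Tolerance-independent linear convergence and sharp complexity in bilevel ESG multi-portfolio selection over polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequential convex approximation method proposed by Cesarone et al. (2023) for a firm that sets ESG incentives for interacting accounts. The method relaxes the accounts' equilibrium condition by a tolerance $\epsilon>0$, and its limit points are known to be KKT points. We assume that the feasible sets are polytopes, the potential of the game is strongly convex in the portfolios, the convexification parameter strictly exceeds its threshold, and subproblems are solved exactly. Without second-order or strict complementarity conditions, we prove that the whole sequence converges linearly, with an asymptotic ratio bounded away from one independently of $\epsilon$. For small $\epsilon$, all but $O(1/\epsilon+\log(1/\delta))$ iterates are $\delta$-KKT points, and a two-account instance attains this order. With an adaptive tolerance, the method converges to a Clarke stationary point of the unrelaxed problem, and comes within $\delta$ of the stationary set after $O(\log(1/\delta)\log\log(1/\delta))$ convex subproblems. The constants depend on the instance.

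**Keywords** Multi-portfolio selection · ESG incentives · Bilevel optimization · Sequential convex approximation · Linear convergence · Iteration complexity

**Mathematics Subject Classification** 90C26 · 90C30 · 90C33 · 65K05 · 91G10

## 1 Introduction

An asset manager who wants to improve the Environmental, Social and Governance (ESG) score of the accounts it runs can reward their holders for buying highly rated assets. The holders' reactions are interdependent, because pooled trades share their market impact (see Yang et al. 2013). Cesarone et al. (2023) describe this situation by a bilevel program whose lower level is a potential game. They relax the lower-level optimality condition by a tolerance $\epsilon>0$ and apply a sequential convex approximation (SCA) method with no proximal term. Their main result, Theorem 3.4, says that every limit point is a KKT point of the relaxed problem. It leaves open whether the iterates converge, how fast they do so, and how the effort depends on $\epsilon$.

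The method descends from the inner approximation scheme of Marks and Wright (1978) and its bilevel version in Lampariello and Sagratella (2020). Lampariello et al. (2023) extend the approach to more general multi-follower games, and Ye et al. (2023) develop related difference-of-convex algorithms. For proximal methods of this family, convergence of the whole sequence follows from the Kurdyka–Łojasiewicz (KL) inequality (see Bolte and Pauwels 2016; Yu et al. 2021; Gao et al. 2023). The resulting rates depend on a KL exponent, and linear convergence is obtained when that exponent is at most $1/2$. The available complexity bounds for reaching a $\delta$-KKT point, which cover much wider problem classes than ours, are polynomial in $1/\delta$ (see, e.g., Boob et al. 2025; Alcantara et al. 2026).

The exponent $1/2$ is known for quadratic functions on polyhedra (Luo and Tseng 1992; Li and Pong 2018), and for several convex constrained models (Yu et al. 2021). A single quadratic constraint can destroy it: the trust region subproblem may have exponent $3/4$ (Jiang and Li 2022; see Chen et al. 2026 for piecewise quadratic functions on the sphere). In our problem the constraint is nonconvex, only piecewise quadratic, and degenerate as $\epsilon\downarrow0$. We show that the linearity of the firm's objective nevertheless forces a linear rate. We are not aware of an earlier unconditional linear rate for this class of problems, or of a sharp bound in terms of the tolerance.

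Our results hold for polytopes, a strongly convex lower level, and a convexification parameter strictly above its threshold (Assumption B).

- For every $\epsilon>0$ and every starting point, the method of Cesarone et al. (2023) converges linearly to a KKT point. One bound on the asymptotic ratio serves all tolerances (Theorem 3.5(i)).
- For small $\epsilon$, at most $O(1/\epsilon+\log(1/\delta))$ iterates fail to be $\delta$-KKT points, uniformly in the starting point (Theorem 3.5(ii)). This order is exact for the method (Proposition 5.1).
- For the ESG objective, the limit lies within $O(\sqrt\epsilon)$ of the Clarke stationary set of the unrelaxed problem (Corollary 4.2). An adaptive tolerance removes this error and reaches accuracy $\delta$ with $O(\log(1/\delta)\log\log(1/\delta))$ subproblems (Theorem 4.3).

The convergence theorem of Cesarone et al. (2023) allows general compact convex sets. Our restriction to polytopes covers the sets used in their code, and the linear rate can fail without it (Remark 5.2). We count exact solutions of convex subproblems. Our constants depend on the polyhedral structure of the instance, and we do not claim that they are polynomial in its size.

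Section 2 recalls the model. Section 3 contains the main theorem, and Sect. 4 deals with the unrelaxed problem. Section 5 gives worst-case examples, and Sect. 6 concludes.

## 2 Problem model

### 2.1 The game among the accounts

There are $N$ accounts and $K$ assets. Account $\nu$ has budget $b^\nu$, current position $v^\nu$ and risk aversion $\rho^\nu$, and its estimates of the mean and covariance of the returns are $\mu^\nu$ and $\Sigma^\nu$. Given an incentive $\tau^\nu$, it chooses $y^\nu\in Y_\nu\subseteq\mathbb R^K$ to minimize

$$
-b^\nu(\mu^\nu)^\top y^\nu+\frac{\rho^\nu(b^\nu)^2}{2}(y^\nu)^\top\Sigma^\nu y^\nu+b^\nu(y^\nu-v^\nu)^\top\Omega\sum_{l=1}^N b^l(y^l-v^l)-\tau^\nu b^\nu ESG^\top y^\nu .
$$

Here $\Omega$ is the symmetric positive semidefinite market impact matrix, and $ESG$ is the vector of asset scores. As shown in Cesarone et al. (2023, Sect. 2.2), the Nash equilibria are the minimizers over $Y\triangleq Y_1\times\dots\times Y_N$ of the potential

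$$
p(\tau,y)\triangleq\tfrac12y^\top Qy+d^\top y+\tau^\top Cy .
$$

The matrix $Q$ has diagonal blocks $(b^\nu)^2(\rho^\nu\Sigma^\nu+2\Omega)$ and off-diagonal blocks $b^\nu b^l\Omega$. Row $\nu$ of $C$ equals $-b^\nu ESG^\top$ in block $\nu$ and vanishes elsewhere. The vector $d$ collects the remaining linear terms.

### 2.2 The bilevel program and its relaxation

The firm chooses $\tau\in T\subseteq\mathbb R^N$ to minimize minus the aggregate ESG score. With $e\in\mathbb R^N$ denoting the vector of ones, this objective is

$$
F=e^\top Cy. \tag{1}
$$

We write $z=(\tau,y)$ and $Z\triangleq T\times Y$, and set

$$
\phi(\tau)\triangleq\min_{y\in Y}p(\tau,y),\qquad G(z)\triangleq p(\tau,y)-\phi(\tau).
$$

For $\epsilon>0$, the relaxed bilevel program is

$$
\text{minimize}_z\ F(z)\quad\text{s.t.}\quad z\in Z,\ \ G(z)\le\epsilon. \tag{P$_\epsilon$}
$$

Section 3 applies to any linear objective $F(z)=c^\top z$ with $c\ne0$, so a linear charge on the incentives may be included. The form (1) is needed only from Sect. 4 on.

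## 3 How fast the relaxed problem is solved

The following conditions are in force from now on.

**Assumption B** The sets $T$ and $Y$ are nonempty polytopes, $Q$ is positive definite, and $\beta>\|CQ^{-1}C^\top\|$.

Assumption A of Cesarone et al. (2023) gives $Q\succeq\sigma I$ and $\|C\|^2\le\Gamma$, and they take $\beta\ge\Gamma/\sigma$. Every $\beta>\Gamma/\sigma$ therefore meets our requirement.

Let $w(\tau)$ be the unique minimizer of $p(\tau,\cdot)$ over $Y$, for any $\tau\in\mathbb R^N$. Put $p_\beta\triangleq p+\frac\beta2\|\tau\|^2$ and $\phi_\beta\triangleq\phi+\frac\beta2\|\tau\|^2$. By the Schur complement criterion, $p_\beta$ is strongly convex, with some modulus $m>0$. We denote by $N_Z(z)$ the normal cone to $Z$ at $z$. A *constant* is a number that depends only on $Q,d,C,c,T,Y,\beta$. In particular, it does not depend on $\epsilon$ or on the starting point.

The first proposition collects standard facts.

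**Proposition 3.1**

*(i) The function $\phi$ is concave and continuously differentiable, with $\nabla\phi=Cw$. The gradient of $\phi_\beta$ is $\beta$-Lipschitz, and*

$$
D(\tau,\tau')\triangleq\phi_\beta(\tau)-\phi_\beta(\tau')-\nabla\phi_\beta(\tau')^\top(\tau-\tau')\in\big[0,\tfrac\beta2\|\tau-\tau'\|^2\big].
$$

*(ii) There are finitely many polyhedra $P_i$ with nonempty interior that cover $\mathbb R^N$, and concave quadratic functions $\phi_i$, such that $\phi=\phi_i$ and $\nabla\phi=\nabla\phi_i$ on $P_i$.*

*Proof* The function $\phi$ is a minimum of affine functions, and Danskin's theorem gives its gradient. The function $\phi_\beta$ is convex, being a partial minimum of $p_\beta$. The convexity of $\phi_\beta$ and the concavity of $\phi$ give the two bounds on $D$. These bounds imply the Lipschitz property (Nesterov 2004, Theorem 2.1.5).

The point $w(\tau)$ is the projection of $-Q^{-1}(d+C^\top\tau)$ onto $Y$ in the norm induced by $Q$. Projections onto polyhedra are piecewise affine (Facchinei and Pang 2003, Sect. 4.1), so $\phi$ is quadratic on each member of a finite polyhedral cover. Members with empty interior can be discarded, since the union of the others is closed and dense. The gradients agree on the interior of $P_i$, and hence on $P_i$ by continuity. □

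The algorithm of Cesarone et al. (2023) starts from $\tau^0\in T$ and, for $k=0,1,\dots$, performs two steps.

**Step 1** Compute $w^k=w(\tau^k)$.

**Step 2** Compute a minimizer $z^{k+1}=(\tau^{k+1},y^{k+1})$ of $F$ over $\{z\in Z: G_k(z)\le\epsilon\}$, where

$$
G_k(z)\triangleq p_\beta(z)-p_\beta(\tau^k,w^k)-\nabla_\tau p_\beta(\tau^k,w^k)^\top(\tau-\tau^k)=G(z)+D(\tau,\tau^k).
$$

If $k\ge1$ and $z^k$ is itself a minimizer, we take $z^{k+1}=z^k$.

For $k\ge1$ we have $G_k(z^k)=G(z^k)\le G_{k-1}(z^k)\le\epsilon$. Thus $z^k$ is feasible both for (P$_\epsilon$) and for the next subproblem, and

$$
\Delta_k\triangleq F(z^k)-F(z^{k+1})\ge0 .
$$

Call iteration $k$ *terminal* if $z^{k+1}$ minimizes $F$ over all of $Z$. In that case $z^{k+1}$ solves (P$_\epsilon$) globally, and the sequence is constant from there on.

Since $G_k(\tau^k,w^k)=0$, Slater's condition holds and the subproblem has a multiplier. At a nonterminal iteration the multiplier is positive, and we denote its reciprocal by $t_k$. Then $G_k(z^{k+1})=\epsilon$, and $z^{k+1}$ is the unique minimizer of $t_kF+G_k$ over $Z$. The tie-breaking rule therefore only prevents the iterates from wandering among global solutions.

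**Proposition 3.2** *For all $k\ge0$,*

$$
\|z^{k+1}-(\tau^k,w^k)\|\le\sqrt{2\epsilon/m}. \tag{2}
$$

*There are constants $\underline t,\bar t>0$ such that, at every nonterminal iteration $k\ge1$,*

$$
\underline t\sqrt\epsilon\le t_k\le\bar t,\qquad \tfrac m2\|z^{k+1}-z^k\|^2\le t_k\Delta_k, \tag{3}
$$

$$
\operatorname{dist}\big(0,\,t_kc+\nabla G(z^{k+1})+N_Z(z^{k+1})\big)\le\beta\|\tau^{k+1}-\tau^k\|, \tag{4}
$$

$$
0\le\epsilon-G(z^{k+1})\le\tfrac\beta2\|\tau^{k+1}-\tau^k\|^2. \tag{5}
$$

*Proof* The $m$-strongly convex function $G_k$ is nonnegative on $Z$ and vanishes at $(\tau^k,w^k)$. This gives (2).

At a nonterminal iteration, strong convexity also yields

$$
t_kF(z)+G_k(z)\ge t_kF(z^{k+1})+\epsilon+\tfrac m2\|z-z^{k+1}\|^2\qquad\forall z\in Z .
$$

Taking $z=z^k$ proves the second part of (3). Taking $z=(\tau^k,w^k)$ and using (2), we get $\epsilon\le t_k\|c\|\sqrt{2\epsilon/m}$, which is the lower bound on $t_k$.

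The optimality condition reads

$$
0\in t_kc+\nabla G_k(z^{k+1})+N_Z(z^{k+1}).
$$

Together with $G_k(z^{k+1})=\epsilon$ and Proposition 3.1(i), it gives (4) and (5). It also gives $\operatorname{dist}(-c,N_Z(z^{k+1}))\le\|\nabla G_k(z^{k+1})\|/t_k$, where the numerator is bounded by a constant. The left side is positive because the iteration is nonterminal. It is at least a positive constant because $Z$ has finitely many normal cones. This bounds $t_k$ from above. □

The next lemma is the core of the analysis. It plays the role of a KL inequality, but it holds globally and its constant does not depend on $\epsilon$.

**Lemma 3.3** *Let $g$ be a quadratic function on $\mathbb R^n$, possibly indefinite or singular, let $f$ be affine, and let $\bar t>0$. There exist $\kappa>0$, $a,\gamma\in\mathbb R$ and a function $v:(0,\infty)\to\mathbb R$ with the following property. For all $\epsilon>0$, $t\in(0,\bar t\,]$ and $x\in\mathbb R^n$, the quantity*

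$$
E\triangleq\|\nabla g(x)+t\nabla f\|^2+|g(x)-\epsilon|
$$

*satisfies at least one of the following:*

*(I) $t\,|f(x)-v(\epsilon)|\le\kappa E$;*

*(II) $t^2\le\kappa E$;*

*(III) $\epsilon\ne\gamma$ and $t\,[(f(x)-a)^2+(\epsilon-\gamma)^2]\le\kappa E$.*

*Proof* We may assume $E\le1$, since otherwise (II) holds with $\kappa\ge\bar t^{\,2}$. Write $\nabla g(x)=Hx+h$, $u=\nabla f$ and $r=Hx+h+tu$, so that $\|r\|\le\sqrt E$. Let $H^\dagger$ be the pseudoinverse of $H$, and $\Pi$ the orthogonal projector onto $\ker H$. Then

$$
\Pi r=\Pi h+t\,\Pi u .
$$

In this proof, $O(\cdot)$ hides factors that depend only on $g$, $f$ and $\bar t$. The three cases below also depend only on $g$ and $f$. Any of $a,\gamma,v$ that a case does not specify is set to zero.

*Case 1: $\Pi h+s\,\Pi u\ne0$ for all $s\ge0$.* Then $\|r\|$ is bounded away from zero for $t\in[0,\bar t\,]$, and (II) holds.

*Case 2: $\Pi u\ne0$ and $\Pi h+t_0\Pi u=0$ for some $t_0\ge0$.* Here $\Pi r=(t-t_0)\Pi u$, so $t-t_0=O(\sqrt E)$. If $t_0=0$, this is (II).

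If $t_0>0$, consider $\ell\triangleq g+t_0f$. It has a critical point $x_0$, because $h+t_0u$ lies in the range of $H$. Since $\nabla\ell(x)=r+(t_0-t)u=O(\sqrt E)$,

$$
\ell(x)-\ell(x_0)=\tfrac12\nabla\ell(x)^\top H^\dagger\nabla\ell(x)=O(E).
$$

Hence $t_0f(x)=\ell(x_0)-\epsilon+O(E)$, and (I) holds with $v(\epsilon)=(\ell(x_0)-\epsilon)/t_0$.

*Case 3: $\Pi u=\Pi h=0$.* Choose $x_0$ with $Hx_0=-h$, and put

$$
\gamma=g(x_0),\qquad a=f(x_0),\qquad \omega=u^\top H^\dagger u,\qquad \xi=f(x)-a .
$$

We have $H(x-x_0)=r-tu$, and $u$ lies in the range of $H$. It follows that $\xi=u^\top H^\dagger r-t\omega$ and

$$
2(g(x)-\gamma)=(r-tu)^\top H^\dagger(r-tu)=r^\top H^\dagger r-2t\xi-t^2\omega .
$$

Therefore

$$
\xi+t\omega=O(\sqrt E),\qquad 2(\epsilon-\gamma)+2t\xi+t^2\omega=O(E). \tag{6}
$$

Suppose that $\omega=0$. If $\epsilon=\gamma$, the second relation in (6) is (I) with $v(\epsilon)=a$. If $\epsilon\ne\gamma$, then (6) and $E\le1$ show that both $\xi$ and $\epsilon-\gamma$ are $O(\sqrt E)$, which gives (III).

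Suppose that $\omega\ne0$. If $|\xi+t\omega|>t|\omega|/2$, the first relation in (6) gives (II). Otherwise $\xi$ has the sign of $-\omega$, and $|\xi|\ge t|\omega|/2$. Multiplying the second relation by $\omega$ gives

$$
2\omega(\epsilon-\gamma)+(\xi+t\omega)^2-\xi^2=O(E),
$$

so $\xi^2-2\omega(\epsilon-\gamma)=O(E)$. Set $\zeta=\sqrt{\max\{2\omega(\epsilon-\gamma),0\}}$. Then

$$
\frac{t|\omega|}2\,\big||\xi|-\zeta\big|\le|\xi^2-\zeta^2|\le|\xi^2-2\omega(\epsilon-\gamma)|=O(E).
$$

Thus (I) holds with $v(\epsilon)=a-\operatorname{sign}(\omega)\,\zeta$. □

We now apply the lemma one face at a time, a device that is common in the computation of KL exponents (see, e.g., Chen et al. 2026).

**Proposition 3.4** *There are a constant $\kappa$, a finite family of pairs of constants $(a_s,\gamma_s)_{s\in\mathcal S}$ and, for every $\epsilon>0$, a set $\mathcal V_\epsilon$ of at most $|\mathcal S|+1$ real numbers, such that every iteration $k\ge1$ is of at least one of the following types:*

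*(I) $|F(z^{k+1})-v|\le\kappa\Delta_k$ for some $v\in\mathcal V_\epsilon$;*

*(II) $\sqrt\epsilon\le\kappa\Delta_k$;*

*(III) $(F(z^{k+1})-a_s)^2+(\epsilon-\gamma_s)^2\le\kappa\Delta_k$ for some $s\in\mathcal S$ with $\gamma_s\ne\epsilon$.*

*Proof* Let $\mathcal S$ be the set of pairs $s=(i,\Phi)$, where $P_i$ is as in Proposition 3.1 and $\Phi$ is a nonempty face of $Z$. Identify the affine hull of $\Phi$ isometrically with a Euclidean space, and apply Lemma 3.3 to the restrictions $g$ of $p-\phi_i$ and $f$ of $F$. This yields $a_s$, $\gamma_s$ and $v_s(\epsilon)$. Let $\mathcal V_\epsilon$ consist of the numbers $v_s(\epsilon)$ and of $\min_ZF$. Terminal iterations are then of type (I).

For a nonterminal iteration, choose $s$ so that $\tau^{k+1}\in P_i$ and $z^{k+1}$ lies in the relative interior of $\Phi$. The cone $N_Z(z^{k+1})$ is orthogonal to the directions of $\Phi$. By (3)–(5), the quantity $E$ at $x=z^{k+1}$ and $t=t_k$ satisfies

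$$
E\le\Big(\beta^2+\frac\beta2\Big)\|\tau^{k+1}-\tau^k\|^2\le\frac{2\beta^2+\beta}{m}\,t_k\Delta_k .
$$

Insert this bound in the three alternatives of the lemma and divide by $t_k$. In the second alternative, use $t_k\ge\underline t\sqrt\epsilon$. □

For $z$ feasible for (P$_\epsilon$), define the residual

$$
R_\epsilon(z)\triangleq\inf_{\lambda\ge0}\Big\{\operatorname{dist}\big(0,\,c+\lambda\nabla G(z)+N_Z(z)\big)+\lambda\,(\epsilon-G(z))\Big\}.
$$

We call $z$ a *KKT point* if the expression in braces vanishes for some $\lambda\ge0$. This is the notion used by Cesarone et al. (2023). We call $z$ a *$\delta$-KKT point* if $R_\epsilon(z)\le\delta$.

**Theorem 3.5** *Under Assumption B, there are constants $q\in(0,1)$, $\epsilon_0\in(0,1]$ and $M>0$ such that the following statements hold for every $\tau^0\in T$.*

*(i) For every $\epsilon>0$, the whole sequence $\{z^k\}$ converges to a KKT point $\bar z$ of (P$_\epsilon$). Moreover,*

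$$
F(z^{k+1})-F(\bar z)\le q^2\big(F(z^k)-F(\bar z)\big)\ \text{ for all large }k,\qquad \limsup_{k\to\infty}\|z^k-\bar z\|^{1/k}\le q .
$$

*(ii) For every $\epsilon\in(0,\epsilon_0]$ and $\delta\in(0,1)$,*

$$
\#\{k\ge1:R_\epsilon(z^k)>\delta\}\le M\Big(\frac1\epsilon+\log\frac1\delta\Big).
$$

*For $\epsilon>\epsilon_0$, the same bound holds with $1/\epsilon$ replaced by a finite number that depends on $\epsilon$ but not on $\tau^0$ or $\delta$.*

*Proof* Let $\bar\Delta\triangleq\max_ZF-\min_ZF$. Enlarge $\kappa$ in Proposition 3.4 so that $\kappa\ge\max\{1,\bar\Delta\}$, and define $q$ by $q^2=\kappa/(\kappa+1)$.

(i) The claim is clear if some iteration is terminal, so assume that none is. The values $F(z^k)$ decrease to a limit $\bar F$, and $\Delta_k\to0$. For large $k$, this excludes types (II) and (III), and it excludes type (I) with $v\ne\bar F$. Hence

$$
F(z^{k+1})-\bar F\le\kappa\big(F(z^k)-F(z^{k+1})\big)
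$$

for large $k$, which is the stated contraction.

By (3),

$$
\|z^{k+1}-z^k\|^2\le\frac{2\bar t}{m}\big(F(z^k)-\bar F\big)=O(q^{2k}).
$$

So $\{z^k\}$ converges to some $\bar z$, with $\|z^k-\bar z\|=O(q^k)$. Along a subsequence, $t_k$ tends to some $t>0$. Passing to the limit in (4) and (5) shows that $\bar z$ is a KKT point with multiplier $1/t$.

(ii) Let $\hat\epsilon>0$ be the smallest of the numbers $1$, $\epsilon$ and $|\epsilon-\gamma_s|$, where $s$ ranges over the indices with $\gamma_s\ne\epsilon$. Let $\epsilon_0$ be the smallest of $1$ and the numbers $\gamma_s/2$ with $\gamma_s>0$. Then $\hat\epsilon=\epsilon$ whenever $\epsilon\le\epsilon_0$. It suffices to prove the bound with $1/\hat\epsilon$ in place of $1/\epsilon$.

After a terminal iteration the residual is zero. After a nonterminal iteration $k\ge1$, take $\lambda=1/t_k$ and use (3)–(5) to get

$$
R_\epsilon(z^{k+1})\le\beta\sqrt{\frac{2\Delta_k}{m\,t_k}}+\frac\beta m\Delta_k\le M_1\,\hat\epsilon^{-1/4}\sqrt{\Delta_k}
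$$

for a constant $M_1$. It is therefore enough to count the iterations with

$$
\Delta_k>\eta\triangleq\delta^2\sqrt{\hat\epsilon}/M_1^2 .
$$

We count them by type, using that the intervals $(F(z^{k+1}),F(z^k))$ are pairwise disjoint.

*Type (I).* Fix $v\in\mathcal V_\epsilon$. At most one of the intervals contains $v$. For any other iteration of type (I) with this $v$, let $\underline x_k<\bar x_k$ be the distances from $v$ to the two endpoints. Then $\bar x_k-\underline x_k=\Delta_k$ and $\underline x_k\le\kappa\Delta_k$, so

$$
\underline x_k\le q^2\bar x_k,\qquad \eta<\bar x_k\le(\kappa+1)\bar\Delta .
$$

On each side of $v$, order the numbers $\bar x_k$ by size. By disjointness, each is at most $q^2$ times the next larger one. Their number is therefore $O(1+\max\{0,\log(1/\eta)\})$.

*Type (II).* There are at most $\kappa\bar\Delta/\sqrt\epsilon\le\kappa\bar\Delta/\hat\epsilon$ such iterations.

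*Type (III).* Fix $s$, and put $\alpha=|\epsilon-\gamma_s|\ge\hat\epsilon$. For an iteration of this type, let $x=F(z^{k+1})-a_s$ and $l=(x^2+\alpha^2)/\kappa$. Since $l\le\Delta_k\le\kappa$, we have $l^2\le x^2+\alpha^2$. Hence $\xi^2+\alpha^2\le4(x^2+\alpha^2)$ for $\xi\in[x,x+l]$, and

$$
\int_x^{x+\Delta_k}\frac{d\xi}{\xi^2+\alpha^2}\ge\frac{l}{4(x^2+\alpha^2)}=\frac1{4\kappa}.
$$

The integral over the whole line equals $\pi/\alpha$. So there are at most $4\pi\kappa/\hat\epsilon$ such iterations.

Finally, sum over the boundedly many $v$ and $s$, and add one for the iterate $z^1$. Since $\log(1/\eta)\le2\log(1/\delta)+O(1/\hat\epsilon)$, the bound follows. □

**Remark 3.6** The KKT points need not be isolated, and they need not satisfy second-order or strict complementarity conditions. Statement (ii) counts all inaccurate iterates of the infinite run, so it also bounds the index of the first $\delta$-KKT point. The index from which the contraction in (i) holds may depend on $\epsilon$ and $\tau^0$.

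## 4 How to dispense with the tolerance

In this section $F$ is the ESG objective (1). The unrelaxed bilevel program consists in minimizing over $T$ the function

$$
V(\tau)\triangleq e^\top Cw(\tau)=e^\top\nabla\phi(\tau).
$$

Put $A_i\triangleq-\nabla^2\phi_i\succeq0$. The function $V$ is Lipschitz, and on $P_i$ it is affine with gradient $u_i\triangleq-A_ie$. Its Clarke subdifferential is $\partial V(\tau)=\operatorname{conv}\{u_i:\tau\in P_i\}$ (Clarke 1983, Theorem 2.5.1). The stationary set

$$
S\triangleq\{\tau\in T:0\in\partial V(\tau)+N_T(\tau)\}
$$

is closed and contains all local minimizers, so it is nonempty.

By the strong convexity of $p(\tau,\cdot)$, there is a constant $L>0$ such that every point feasible for (P$_\epsilon$) satisfies

$$
\|y-w(\tau)\|\le L\sqrt\epsilon,\qquad |F(z)-V(\tau)|\le L\sqrt\epsilon. \tag{7}
$$

The next proof reads the optimality condition of Step 2 as a finite difference of $\nabla\phi$. This viewpoint is familiar from penalty methods for bilevel programs (see Kwon et al. 2023). The difference quotient turns out to be an average of gradients of $V$, as in Goldstein (1977).

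**Lemma 4.1** *The set $V(S)$ is finite. Moreover, there are constants $\eta_0,M_2>0$ such that, for all $\epsilon>0$ and $k\ge1$,*

$$
\Delta_k\le\eta_0\sqrt\epsilon\quad\Longrightarrow\quad\operatorname{dist}(\tau^{k+1},S)\le M_2\sqrt\epsilon .
$$

*Proof* Let $\tau,\tau'\in S$ lie in the same pieces $P_i$ and in the relative interior of the same face of $T$. Then $V(\tau')-V(\tau)=u_i^\top(\tau'-\tau)$ for each of these pieces. A convex combination of their gradients $u_i$ belongs to $-N_T(\tau)$, which is orthogonal to $\tau'-\tau$. Hence $V(\tau')=V(\tau)$, and $V(S)$ is finite.

For the second claim we use the following fact. If $W\subseteq T$ is a polytope and $\{\tau\in W:B\tau\le h\}\subseteq S$, then, for some $M'$,

$$
\operatorname{dist}(\tau,S)\le M'\|(B\tau-h)_+\|\qquad\forall\tau\in W. \tag{8}
$$

When the system has a solution in $W$, this follows from the error bound of Hoffman (1952). When it has none, the residual is bounded away from zero on the compact set $W$, while the left side is bounded. We apply (8) to finitely many systems only.

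Write $(\tau,y)=z^{k+1}$, and first suppose that the iteration is terminal. Then (7) gives $V(\tau)\le\min_TV+L\sqrt\epsilon$. Choose $P_i\ni\tau$, and apply (8) on $W=T\cap P_i$ to the inequality $V\le\min_TV$, which is linear there.

Now suppose that the iteration is nonterminal, and let $t=t_k$. The point $y$ minimizes $tF+p(\tau,\cdot)=p(\tau+te,\cdot)$ over $Y$, so $y=w(\tau+te)$. Split the segment from $\tau$ to $\tau+te$ into finitely many subsegments, each contained in one piece. Let $I$ index these pieces. Integrating along the segment gives

$$
\nabla_\tau G(\tau,y)=\nabla\phi(\tau+te)-\nabla\phi(\tau)\in t\operatorname{conv}\{u_i:i\in I\}.
$$

The $\tau$-block of $c$ is zero. Thus (3) and (4) yield

$$
\operatorname{dist}\big(0,\operatorname{conv}\{u_i:i\in I\}+N_T(\tau)\big)\le\beta\sqrt{\frac{2\Delta_k}{mt}}\le\beta\sqrt{\frac{2\eta_0}{m\underline t}} .
$$

Only finitely many sets can appear on the left, and they are closed. For a sufficiently small constant $\eta_0$, we conclude that

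$$
0\in\operatorname{conv}\{u_i:i\in I\}+N_T(\tau). \tag{9}
$$

We next arrange that the pieces in (9) are close to $\tau$. Since $A_i\succeq0$, the slope $e^\top u_i=-e^\top A_ie$ is negative unless $u_i=0$. Choose a constant $\alpha>0$ such that $e^\top u_i\le-\alpha$ whenever $u_i\ne0$, and put $s_0=2L\sqrt\epsilon/\alpha$.

If $t\le s_0$, every $P_i$ with $i\in I$ is within $\sqrt N s_0$ of $\tau$. If $t>s_0$, note that $V$ is nonincreasing along $e$ and that, by (7),

$$
V(\tau)-V(\tau+te)=V(\tau)-F(\tau,y)\le L\sqrt\epsilon<\alpha s_0 .
$$

So the segment from $\tau$ to $\tau+s_0e$ meets a piece with $u_i=0$, and we replace $I$ by this single index. In both cases (9) holds, and $\operatorname{dist}(\tau,P_i)\le\sqrt Ns_0$ for all $i\in I$.

Let $W$ be the smallest face of $T$ containing $\tau$. The normal cone to $T$ at any point of $W$ contains $N_T(\tau)$. Hence (9) implies $W\cap\bigcap_{i\in I}P_i\subseteq S$. Applying (8) to the inequalities that define these pieces completes the proof. □

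Since $\Delta_k\to0$, the lemma and (7) give the following.

**Corollary 4.2** *Under Assumption B and for the objective (1), the limit in Theorem 3.5 satisfies $\operatorname{dist}(\bar\tau,S)\le M_2\sqrt\epsilon$ and $\|\bar y-w(\bar\tau)\|\le L\sqrt\epsilon$.*

To reach accuracy $\delta$, the corollary suggests a tolerance of order $\delta^2$. By (2), each step then has length $O(\delta)$ in $\tau$. From a fixed starting point outside $S$, at least order $1/\delta$ steps are needed.

We avoid this cost by treating $\sqrt\epsilon$ as a search radius. The acceptance rule below is modeled on direct search (see Kolda et al. 2003). Adaptive radii also underlie the nearly linear local rates of Davis and Jiang (2022) and Kong and Lewis (2024), which rest on growth conditions at a minimizer. No such condition is assumed here.

Put $n_j\triangleq\lceil\log_2(j+4)\rceil$. Starting from any $\hat\tau\in T$ and level $j=0$, repeat the following round.

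**Step A** Perform $n_j$ iterations of Steps 1–2 from $\tau^0=\hat\tau$, with tolerance $\epsilon=4^{-j}$.

**Step B** If $V(\tau^{n_j})\le V(\hat\tau)-2^{-j}$, declare *success*, and set $\hat\tau\leftarrow\tau^{n_j}$ and $j\leftarrow\max\{j-1,0\}$. Otherwise declare *failure*, keep $\hat\tau$, and set $j\leftarrow j+1$.

None of the constants of the analysis enters these rules.

**Theorem 4.3** *Under Assumption B and for the objective (1), the sequence of points $\hat\tau$ converges to a point of $S$. There is a constant $M$ such that, for every starting point and every $\delta\in(0,1/16]$, a point with $\operatorname{dist}(\hat\tau,S)\le\delta$ is reached after at most*

$$
M\log(1/\delta)\log\log(1/\delta)
$$

*convex subproblems.*

*Proof* Consider a failed round at level $j$, and write $r=2^{-j}$ and $n=n_j\ge2$. The point $(\hat\tau,w(\hat\tau))$ is feasible for the first subproblem. Together with (7) and the failure of the test, this gives

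$$
V(\hat\tau)\ge F(z^1)\ge\dots\ge F(z^n)\ge V(\tau^n)-Lr>V(\hat\tau)-(L+1)r .
$$

So some $k\in\{1,\dots,n-1\}$ has $\Delta_k\le(L+1)r/(n-1)$. Since $n_j\to\infty$, this is at most $\eta_0r$ once $j$ exceeds a constant $j_0$. Lemma 4.1 then gives $\operatorname{dist}(\tau^{k+1},S)\le M_2r$.

We also have $|V(\tau^{k+1})-V(\hat\tau)|\le(2L+1)r$ by (7), and $\|\tau^{k+1}-\hat\tau\|\le nr\sqrt{2/m}$ by (2). As $V$ is Lipschitz, there is a constant $M_3$ such that every failure at level $j$ implies

$$
\operatorname{dist}(V(\hat\tau),V(S))\le M_32^{-j},\qquad \operatorname{dist}(\hat\tau,S)\le M_3n_j2^{-j}. \tag{10}
$$

The levels $j\le j_0$ are covered by enlarging $M_3$.

The value $V(\hat\tau)$ never increases. Between two failures at level $j$ there must be a success at level $j+1$, which lowers this value by at least $2^{-j-1}$. By the first part of (10), level $j$ therefore has at most $|V(S)|(4M_3+1)$ failures.

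The successes at level $j+1$ are no more numerous than the failures at level $j$. The successes at level $0$ number at most $\max_TV-\min_TV$. Hence there is a constant $M_4$ such that each level hosts at most $M_4$ rounds.

It follows that the level tends to infinity and that a failure occurs at every level. By (2), the total displacement of $\hat\tau$ is at most

$$
M_4\sqrt{2/m}\sum_{j\ge0}n_j2^{-j}<\infty .
$$

So $\hat\tau$ converges, and its limit belongs to $S$ by (10).

The first failure at level $J$ occurs within $M_4(J+1)$ rounds, each of which solves at most $2n_J+1$ convex problems. Some $J=O(\log(1/\delta))$ satisfies $M_3n_J2^{-J}\le\delta$. For this $J$, the second part of (10) gives the stated bound. □

**Remark 4.4** The unrelaxed problem can be written as a linear program with complementarity constraints. Pivoting and branching methods for such programs aim at the stronger notion of B-stationarity by exploring complementarity branches (see Fang et al. 2012; Hu et al. 2026). Theorem 4.3 gives only Clarke stationarity, but it uses nothing beyond the convex problems of Steps 1–2.

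## 5 Worst-case study

Take two accounts and one risky asset, with $b^\nu=ESG=\rho^\nu\Sigma^\nu=1$ and $\Omega=0$. Then $Q=I$, $C=-I$, $d=-(\mu^1,\mu^2)$ and $F=-y_1-y_2$, where subscripts denote components. We use $\beta=2$.

**Proposition 5.1** *Let $d=(2,3)$, $T=[0,3]\times\{0\}$, $Y=[0,1]^2$ and $\epsilon\in(0,1]$.*

*(i) From $\tau^0=(3-\sqrt\epsilon,0)$, the algorithm generates $\tau_1^k=3-2^{-k}\sqrt\epsilon$. Its convergence is therefore not superlinear.*

*(ii) For every $\delta\in(0,\epsilon/9)$, there is a starting point from which at least $\frac13\big(1/\epsilon+\log_2(1/\delta)\big)$ iterates satisfy $R_\epsilon(z^k)>\delta$.*

*Proof* On $T$ we have $w(\tau)=(\max\{\tau_1-2,0\},0)$. We shall use the identity

$$
\min_{\lambda}\big\{\lambda^2a^2+(1-\lambda t)^2\big\}=\frac{a^2}{a^2+t^2}. \tag{11}
$$

(i) Write $s=3-\tau_1$, and suppose that $0<s_k\le\sqrt\epsilon$. Then

$$
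G_k=\tfrac12(y_1-1+s)^2+\tfrac12(s-s_k)^2+\tfrac12y_2^2+3y_2 .
$$

Take $s=s_k/2$ and $y_1=1$, and let $y_2\in(0,1/3)$ solve $\frac12y_2^2+3y_2=\epsilon-s_k^2/4$. This point satisfies the optimality conditions of the subproblem with $t_k=3+y_2$. It is therefore the unique solution, which proves (i).

At this point $\tau_1$ and $y_2$ lie strictly between their bounds, and the corresponding partial derivatives of $G$ are $-s_{k+1}$ and $t_k\le10/3$. By (11), $R_\epsilon(z^{k+1})\ge s_{k+1}/4$. Hence at least $\log_2(\sqrt\epsilon/\delta)-3$ iterates have residual above $\delta$.

(ii) Now start from $\tau^0=0$. As long as $\tau_1^k\le1$,

$$
G_k=\tfrac12y_1^2+(2-\tau_1)y_1+\tfrac12y_2^2+3y_2+(\tau_1-\tau_1^k)^2 .
$$

Let $y_1>0$ solve $(2-\tau_1^k)y_1+y_1^2/4=\epsilon$, so that $\epsilon/3\le y_1<\epsilon$. Take $y_2=0$ and $\tau_1=\tau_1^k+y_1/2$. The optimality conditions hold with $t_k=2-\tau_1^k+y_1/2\le5/2$.

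Here $\tau_1$ and $y_1$ lie strictly between their bounds, and the corresponding partial derivatives of $G$ are $-y_1$ and $t_k$. By (11), $R_\epsilon(z^{k+1})\ge y_1/3\ge\epsilon/9$. Each step raises $\tau_1$ by less than $\epsilon/2$, so at least $2/\epsilon$ iterates have residual above $\delta$.

Let $\mathcal N$ be the larger of the counts for the two starting points. Since $3+\frac12\log_2(1/\epsilon)\le3/\epsilon$, we obtain

$$
1/\epsilon+\log_2(1/\delta)\le\mathcal N+4/\epsilon\le3\mathcal N .\qquad\square
$$

The term $1/\epsilon$ has a financial reading. While the incentive is too small to change any portfolio, the method raises it by only $O(\epsilon)$ per iteration.

**Remark 5.2** The linear rate can fail when $T$ is not a polytope. Take $d=0$, $Y=[0,4]^2$, $\epsilon\le1$ and

$$
T=\{\tau\ge0:\tau_1+\tau_2+(\tau_1-\tau_2)^4\le2\}.
$$

Then $w(\tau)=\tau$ on $T$, and $G_k=\frac12\|y-\tau\|^2+\frac12\|\tau-\tau^k\|^2$. The optimality conditions give $y^{k+1}=\tau^{k+1}+t_ke$ with $0<t_k\le1$, and they show that $\tau^{k+1}$ is the projection of $\tau^k+t_ke$ onto $T$. The only KKT point has $\tau=e$, so $\tau^k\to e$ by Theorem 3.4 of Cesarone et al. (2023).

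Put $\xi_k=\tau_1^k-\tau_2^k$, and start with $e^\top\tau^0>3/2$ and $\xi_0\ne0$. The projection steps do not decrease $e^\top\tau^k$, so the sign constraints remain inactive. Let $\chi_k\ge0$ be the multiplier of the quartic constraint in the projection. Then

$$
e^\top(\tau^{k+1}-\tau^k)=2(t_k-\chi_k),\qquad \xi_k=\xi_{k+1}\big(1+8\chi_k\xi_{k+1}^2\big).
$$

The first identity gives $\chi_k\le1$. The second then gives $\xi_k\ne0$ for all $k$ and $\xi_{k+1}/\xi_k\to1$. The convergence is sublinear.

## 6 Conclusions

Under Assumption B, the subsequential convergence theorem of Cesarone et al. (2023) strengthens to linear convergence of the whole sequence, with an asymptotic ratio bounded independently of the tolerance. For small tolerances, the worst-case number of inaccurate iterates has exact order $1/\epsilon+\log(1/\delta)$. For the ESG objective, adapting the tolerance yields convergence to a Clarke stationary point of the unrelaxed problem at nearly logarithmic cost in the accuracy.

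The points obtained need not be local minimizers, and the lower bound concerns this particular method. We have not treated the boundary value $\beta=\|CQ^{-1}C^\top\|$, inexact subproblem solutions, or games without a potential. Lemma 3.3 makes no use of a potential, so it may help with the last of these questions.

## References

Alcantara JH, Inoue M, Takeda A (2026) Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736

Bolte J, Pauwels E (2016) Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. Math Oper Res 41(2):442–465

Boob D, Deng Q, Lan G (2025) Level constrained first order methods for function constrained optimization. Math Program 209:1–61

Cesarone F, Lampariello L, Merolla D, Ricci JM, Sagratella S, Sasso VG (2023) A bilevel approach to ESG multi-portfolio selection. Comput Manag Sci 20. doi:10.1007/s10287-023-00458-y

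Chen Y, Pan S, Qi A (2026) Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392

Clarke FH (1983) Optimization and nonsmooth analysis. Wiley, New York

Davis D, Jiang L (2022) A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064

Facchinei F, Pang JS (2003) Finite-dimensional variational inequalities and complementarity problems. Springer, New York

Fang H, Leyffer S, Munson T (2012) A pivoting algorithm for linear programming with linear complementarity constraints. Optim Methods Softw 27(1):89–114

Gao LL, Ye JJ, Yin H, Zeng S, Zhang J (2023) Moreau envelope based difference-of-weakly-convex reformulation and algorithm for bilevel programs. arXiv:2306.16761

Goldstein AA (1977) Optimization of Lipschitz continuous functions. Math Program 13:14–22

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. J Res Natl Bur Stand 49(4):263–265

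Hu Z, Liu X, Zeng S, Zhang J (2026) Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888

Jiang R, Li X (2022) Hölderian error bounds and Kurdyka-Łojasiewicz inequality for the trust region subproblem. Math Oper Res 47(4):3025–3050

Kolda TG, Lewis RM, Torczon V (2003) Optimization by direct search: new perspectives on some classical and modern methods. SIAM Rev 45(3):385–482

Kong S, Lewis AS (2024) Lipschitz minimization and the Goldstein modulus. arXiv:2405.12655

Kwon J, Kwon D, Wright S, Nowak R (2023) A fully first-order method for stochastic bilevel optimization. In: Proceedings of the 40th International Conference on Machine Learning

Lampariello L, Sagratella S (2020) Numerically tractable optimistic bilevel problems. Comput Optim Appl 76(2):277–303

Lampariello L, Sagratella S, Sasso VG, Stein O (2023) Solving multi-follower games. Preprint, Optimization Online

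Li G, Pong TK (2018) Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found Comput Math 18:1199–1232

Luo ZQ, Tseng P (1992) Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM J Optim 2(1):43–54

Marks BR, Wright GP (1978) A general inner approximation algorithm for nonconvex mathematical programs. Oper Res 26(4):681–683

Nesterov Y (2004) Introductory lectures on convex optimization. Kluwer, Boston

Yang Y, Rubio F, Scutari G, Palomar DP (2013) Multi-portfolio optimization: a potential game approach. IEEE Trans Signal Process 61(22):5590–5602

Ye JJ, Yuan X, Zeng S, Zhang J (2023) Difference of convex algorithms for bilevel programs with applications in hyperparameter selection. Math Program 198:1583–1616

Yu P, Pong TK, Lu Z (2021) Convergence rate analysis of a sequential convex programming method with line search for a class of constrained difference-of-convex optimization problems. SIAM J Optim 31(3):2024–2054
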